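# Fixed Effects without the Exponential Family: Identification, Optimal Rates, and the Required Group Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arkhangelsky and Imbens (2024) identify and estimate a weighted average treatment effect in grouped data, assuming that treatments and covariates follow an exponential family with a known sufficient statistic. We remove this assumption. For any bounded group-specific densities, two units per group identify a positively weighted average effect. We then give each of $M$ groups of size $n$ its own $\alpha$-smooth density and $\beta$-smooth outcome regressions in $d$ covariates. When $n$ grows as a power of $M$, we find the minimax rate for the population average effect, up to constants if $\beta\le\alpha$ and up to logarithms if $\alpha<\beta\le1$. For $\beta>0$ the rate has infinitely many regimes. For $\beta\le\alpha$, root-$M$ estimation is possible if and only if $n\gtrsim M^{d/(4\alpha+4\beta)}$. Above this threshold we construct confidence intervals that are asymptotically as short as if every group's effect were observed.

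**Keywords**: fixed effects, grouped data, treatment effects, unconfoundedness, incidental parameters, minimax rates.

## 1 Introduction

When units come in groups, researchers usually guard against group-level confounding with the regression
$$Y_i=\lambda_{g(i)}+W_i\tau+X_i^\top\gamma+\varepsilon_i ,$$
which has an intercept for each group $g$. Mundlak (1978) showed that the intercepts can be traded for group averages of the regressors. Arkhangelsky and Imbens (2024), henceforth A&I, turned this observation into a causal argument. They assume that the binary treatment $W_i$ is unconfounded within groups. They also assume that the *design*, meaning the density of $(W_i,X_i)$ in a group with label $l$, has the form
$$h(w,x)\exp\{\eta(l)^\top S(w,x)+\eta_0(l)\}\tag{1.1}$$
with $S$ known. Their main theorem states that adjusting for $X_i$ and the group average of $S$ then removes all confounding. Given a known overlap set $\mathbb A$, this identifies the average effect $\tau_{\mathbb A}$ on that set. Rate conditions on nuisance estimators then yield root-$M$ inference, where $M$ is the number of groups.

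With continuous covariates, (1.1) is a strong restriction. It lets groups differ only in finitely many directions, which the researcher must name. We drop it and make three contributions.

First, identification survives. For any group size $n\ge2$ and any bounded designs, we identify a positively weighted average effect. With discrete covariates it is the estimand of A&I for a saturated $S$. Under overlap, it is exponentially close in $n$ to the population average effect $\tau$.

Second, we determine how well $\tau$ can be estimated when the group-specific functions are only smooth. Suppose the designs have smoothness $\alpha$, the outcome regressions have smoothness $\beta\le\alpha$, and $n$ grows as a power of $M$. The minimax rate is
$$\max\Big\{M^{-1/2},\ \sup_{k\ge2}\,(Mn^k)^{-\frac{s_k}{2s_k+k-1}}\Big\},\qquad s_k=\frac{(k-1)\alpha+\beta}{d}.$$
This includes $\beta=0$, where bounded outcomes are otherwise unrestricted. When $\alpha<\beta\le1$, a second infinite family of terms appears, and we use a different estimator.

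Third, we give root-$M$ confidence intervals for $\tau$ and show that the group size they require is optimal. They need no sufficient statistic and no high-level conditions on nuisance estimators.

There is a price. Under (1.1), A&I obtain the root-$M$ rate for their weighted effect with $n$ fixed. Without it, our weighted effect has a slower optimal rate at fixed $n$, which we also determine.

## 2 Examples

### 2.1 Discrete Covariates

Let $p_w=\mathrm{pr}(W_i=w,X_i=x\mid L_{g(i)}=l)$, where $L_g$ is the label of group $g$, and let $e=p_1/(p_0+p_1)$. With a saturated $S$, a unit is in the overlap set of A&I exactly when its group contains another unit with the same covariates and the opposite treatment. Given $(x,l)$, this has probability
$$1-e\,(1-p_0)^{n-1}-(1-e)(1-p_1)^{n-1}.\tag{2.1}$$
So $\tau_{\mathbb A}$ is the average effect weighted by (2.1).

### 2.2 Continuous Covariates

Exact matches now have probability zero. Formula (2.1) still makes sense if $p_w$ is a suitably normalized density. The resulting estimand involves products of at most $n$ group-specific functions at a common point. A product of $k$ functions can be learned from $k$ members of one group whose covariates are close.

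A heuristic calculation suggests the rate. Cut the covariate space into $J$ cells. About $Mn^k/J^{k-1}$ sets of $k$ units share both a group and a cell. At this scale, the product of $k-1$ design fluctuations and one outcome fluctuation has size $J^{-s_k}$. Equating this to the noise level $(Mn^k/J^{k-1})^{-1/2}$ gives the $k$th term of the rate. The relevant $J$ can far exceed $n$, so the estimator uses a resolution at which no single group's functions can be estimated.

### 2.3 Related Literature

The closest work is A&I. Its developments by Ben-Michael, Feller, and Keele (2026) and Fu, Wang, and Zhang (2026) keep the exponential family for their Mundlak estimators. He (2018) also relies on a sufficient statistic. Bonhomme, Jochmans, and Weidner (2024) and Beyhum et al. (2026) remove incidental parameter bias to high order in likelihood models with finite-dimensional fixed effects. Our fixed effects are functions. Weinstein and Blei (2024) allow this, but their identification results treat the within-group distributions as known.

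For discrete covariates, Chernozhukov et al. (2013) give bounds that shrink exponentially in the group size. Lee and Weidner (2021) use polynomials in the propensity score, and Zeng et al. (2024) study minimax estimation with many strata. Our identification argument combines the polynomial idea with matching on nearly equal covariates, as in Honoré and Kyriazidou (2000).

Our tools come from functional estimation in a single sample. Hyperbolic truncation of multiresolution expansions appears in Kerkyacharian and Picard (1996) and Robins et al. (2017). Using separate subsamples for separate factors follows Newey and Robins (2018). The lower bounds build on Birgé and Massart (1995) and Robins et al. (2009), whose rate is our $k=2$ term at $M=1$. They also use moment matching, as in Lepski, Nemirovski, and Spokoiny (1999) and, for rough designs, Aronow and Lopatto (2026). What we add is the joint dependence on $(M,n)$, in which terms of arbitrarily high order can dominate, and estimators that attain it.

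## 3 Identification, Estimation, and Inference

### 3.1 Setup

The first two assumptions are those of A&I.

**Assumption 3.1** (Grouped sampling). The groups $g=1,\dots,M$ are i.i.d., with labels $L_g$. Given $L_g$, the $n\ge2$ vectors $(W_i,X_i,Y_i(0),Y_i(1))$ in group $g$ are i.i.d.

**Assumption 3.2** (Group-level unconfoundedness). $W_i\perp\!\!\!\perp (Y_i(0),Y_i(1))\mid X_i,L_{g(i)}$.

Labels serve only as names. The data are the $M$ lists of triples $(W_i,X_i,Y_i)$, where $Y_i=Y_i(W_i)$. Write $N=Mn$. In place of (1.1) we assume the following.

**Assumption 3.3** (Boundedness). $|Y_i(w)|\le1$. The covariate space is standard Borel, with a known $\sigma$-finite measure $\nu$. Given $L_{g(i)}=l$, the pair $(W_i,X_i)$ has a density $p_w(x|l)\le\bar c$ with respect to counting measure times $\nu$, where $\bar c$ is known.

Define
$$\mu_w(x|l)=\mathbb E[Y_i(w)\mid X_i=x,L_{g(i)}=l],\qquad m_w=p_w\mu_w,\qquad u_w=1-p_w/\bar c,$$
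and $e=p_1/(p_0+p_1)$. The average effect in group $l$ is $\tau(l)=\int(p_0+p_1)(\mu_1-\mu_0)\,d\nu$, and $\tau=\mathbb E[\tau(L_g)]$.

### 3.2 Identification Results

For $R\ge2$, extend (2.1) to the weights $\omega_R(x,l)=1-e\,u_0^{R-1}-(1-e)\,u_1^{R-1}$. Let
$$\tau^{(n)}=\frac{\mathbb E[\omega_n(X_i,L_{g(i)})\,(Y_i(1)-Y_i(0))]}{\mathbb E[\omega_n(X_i,L_{g(i)})]}.$$

**Theorem 1** (Identification). *Suppose Assumptions 3.1–3.3 hold and $0<e<1$ with positive probability. Then:*

*(i) $0\le\omega_n\le1$, and $\omega_n>0$ exactly where $0<e<1$.*

*(ii) $\tau^{(n)}$ is identified, as are the $\omega_n$-weighted distributions of $Y_i(0)$ and $Y_i(1)$.*

*(iii) If $p_0,p_1\ge\underline c>0$, then $|\tau^{(n)}-\tau|\le4\rho^{n-1}$, where $\rho=1-\underline c/\bar c$.*

Proofs are in the appendices. Theorem 1 needs neither smoothness nor knowledge of where overlap holds. It rests on an identity for the group-level numerator:
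$$\theta_R(l):=\int(p_0+p_1)\,\omega_R\,(\mu_1-\mu_0)\,d\nu=\frac1{\bar c}\sum_{k=2}^R\int(m_1p_0-m_0p_1)\big(u_0^{k-2}+u_1^{k-2}\big)\,d\nu.\tag{3.1}$$

### 3.3 Estimation and Inference

For $s>0$, let $\|f\|_s$ be the Hölder norm on $[0,1]^d$. It controls the derivatives up to order $\lceil s\rceil-1$, and the Hölder constant of the highest ones with exponent $s-\lceil s\rceil+1$. Let $\|f\|_0=\|f\|_\infty$.

**Assumption 3.4** (Overlap and smoothness). $\nu$ is Lebesgue measure on $[0,1]^d$. For all $w$ and $l$,
$$p_w(\cdot|l)\ge\underline c,\qquad \|p_w(\cdot|l)\|_\alpha\le H,\qquad\|\mu_w(\cdot|l)\|_\beta\le H.$$
The constants $\alpha>0$, $\beta\ge0$, $H\ge1$ and $0<\underline c<1/2<\bar c$ are known.

Nothing links the functions of one group to those of another. Define the minimax risk
$$\mathcal R(M,n)=\inf_{\hat\tau}\ \sup\ \big(\mathbb E(\hat\tau-\tau)^2\big)^{1/2},$$
where the supremum is over all populations satisfying Assumptions 3.1–3.4. Put $a=\alpha/d$, $b=\beta/d$ and $s_k=(k-1)a+b$. For $k\ge2$ let
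$$r_k=(Mn^k)^{-\frac{s_k}{2s_k+k-1}},\qquad r_k'=\begin{cases}(Mn^{k+1})^{-\frac{s_k}{2s_k+k-a/b}}&\text{if }\beta>\alpha,\\ 0&\text{otherwise,}\end{cases}$$
and set $r(M,n)=\max\{M^{-1/2},\sup_kr_k,\sup_kr_k'\}$. Positive constants $c,C$ depend only on $d$, the constants in Assumption 3.4, and any parameter that a statement fixes.

**Theorem 2** (Minimax rate).

*(i) For every $k\ge2$ and all $M,n$, $\ \mathcal R(M,n)\ge c_k\max\{M^{-1/2},r_k,r_k'\}$.*

*Now fix $\kappa>0$ and suppose $n\ge M^\kappa$.*

*(ii) If $\beta\le\alpha$, then $c\,r(M,n)\le\mathcal R(M,n)\le C\,r(M,n)$.*

*(iii) If $\alpha<\beta\le1$, then $c\,r(M,n)\le\mathcal R(M,n)\le C\,r(M,n)(\log N)^C$.*

The upper bounds are attained by an average $\hat\tau=M^{-1}\sum_g\hat\tau_g$. Each $\hat\tau_g$ is a weighted sum of the outcomes in group $g$, with weights that depend only on that group's treatments and covariates. Appendix B builds it in three steps:

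1. Expand $\tau(l)$ into integrals of products of multiresolution components of $m_w$, $p_w$ and $u_w$.
2. Estimate each product without bias, using a separate batch of units for each factor.
3. Keep a term only if the bound on its standard error, after averaging over all $M$ groups, is below the bound on its size.

When $\beta>\alpha$, the fine-scale terms use outcomes only through differences between members of a group who received the same treatment.

Solving $r_k\le M^{-1/2}$ and $r_k'\le M^{-1/2}$ for $n$ gives $n\ge M^{\kappa^*}$, where
$$\kappa^*=\max_{k\ge2}\ \frac1{2s_k}\max\Big\{\frac{k-1}{k},\ \frac{k-a/b}{k+1}\Big\}.$$
The second entry is omitted when $\beta\le\alpha$.

**Corollary 1** (Required group size). *As $M\to\infty$, $\mathcal R(M,n)=O(M^{-1/2})$ requires $\liminf n/M^{\kappa^*}>0$. If $\beta\le\alpha$, this condition is also sufficient. Moreover, $\kappa^*=d/(4\alpha+4\beta)$ if $\beta\le2\alpha$, and $\kappa^*$ is strictly larger otherwise.*

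*Proof.* Each nonzero $\sqrt M r_k$ or $\sqrt M r_k'$ is a positive power of $M^{\kappa'}/n$, where $\kappa'$ is the corresponding entry in the definition of $\kappa^*$. The first two claims therefore follow from Theorem 2. For the last, note that
$$\frac{ks_k}{k-1}-2(a+b)=(k-2)\Big(a-\frac b{k-1}\Big),$$
and that the second entry exceeds the first exactly when $b>ka$. ∎

Let $\hat{\mathbb V}=M^{-1}\sum_g(\hat\tau_g-\hat\tau)^2$.

**Theorem 3** (Inference). *Fix a population satisfying Assumptions 3.1–3.4, with $\mathbb V=\mathrm{Var}(\tau(L_g))>0$. Let $M\to\infty$, and suppose that either*

- *$\beta\le\alpha$ and $n/M^{\kappa^*}\to\infty$, or*
- *$\alpha<\beta\le1$ and $n\ge M^\kappa$ for some $\kappa>\kappa^*$.*

*Then*
$$\sqrt M(\hat\tau-\tau)\xrightarrow{d}\mathcal N(0,\mathbb V),\qquad\hat{\mathbb V}=\mathbb V+o_p(1).$$

Thus $\hat\tau\pm1.96\,(\hat{\mathbb V}/M)^{1/2}$ has asymptotic coverage 95%. The variance is that of the infeasible average of the true group effects.

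### 3.4 Discussion

A&I motivate (1.1) by settings in which groups are too small to adjust flexibly within each group and then average. Corollary 1 says how small is too small. If a standard doubly robust estimator is applied in each group, the usual bias bound is $n^{-a/(2a+1)-b/(2b+1)}$. This is $o(M^{-1/2})$ only if $n\gg\sqrt M$, however smooth the functions are. In contrast, $\kappa^*\to0$ as $\alpha\to\infty$.

For example, suppose (1.1) holds on $[0,1]^d$ with bounded $\eta$ and infinitely differentiable $S$ and $h>0$. With bounded outcomes, Assumption 3.4 then holds for every $\alpha$, with $\beta=0$ and suitable constants. Any polynomial growth of $n$ therefore allows root-$M$ inference on $\tau$ without using $S$.

A&I observe that (1.1) is weak if the dimension of $S$ is unrestricted. Our lower bounds show that it then cannot improve the rate. They use finitely many designs, and any finite set of positive densities lies in an exponential family: take the log-densities as $S$.

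## 4 Extensions

### 4.1 Fixed Group Size

**Theorem 4.** *Fix $n\ge2$ and let $\beta\le\alpha$. If $n\ge3$, assume $\beta>0$. The minimax root mean squared error for $\tau^{(n)}$ under Assumptions 3.1–3.4 is of exact order $M^{-s_n/(2s_n+n-1)}$.*

With two units per group, the rate is $M^{-(\alpha+\beta)/(2\alpha+2\beta+d)}$.

### 4.2 Slowly Growing Groups

**Theorem 5.** *Let $\alpha>0$ and $\beta\ge0$ be arbitrary, and fix $0<\gamma<\alpha/(2\alpha+d)$. For all $M$ and $n$,*
$$\exp(-Cn)\le\mathcal R(M,n)\le C\{M^{-\gamma}+\exp(-cn)\}.$$
*The lower bound holds even under (1.1) with $S(w,x)=w$. If $n/\log M\to\infty$ and $n=M^{o(1)}$, then $\mathcal R(M,n)=M^{-\alpha/(2\alpha+d)+o(1)}$.*

So groups of order $\log M$ are necessary and sufficient for a polynomial rate. In this range, the smoothness of the outcomes does not affect the exponent.

## 5 Illustrations

Take one covariate and Lipschitz functions, so that $\alpha=\beta=d=1$. With $n=M^\kappa$, the minimax rate is $M^{-\chi}$ with $\chi$ as follows.

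| Range of $\kappa$ | Exponent $\chi$ | Dominant term |
|---|---|---|
| $\kappa\ge1/8$ | $1/2$ | sampling of groups |
| $[1/13,\,1/8]$ | $2(1+2\kappa)/5$ | pairs |
| $[1/29,\,1/13]$ | $3(1+3\kappa)/8$ | triples |
| $[1/51,\,1/29]$ | $4(1+4\kappa)/11$ | quadruples |

The table continues indefinitely, with breakpoints $1/(3k^2+k-1)$.

Designs and outcomes do not play symmetric roles. For $d=1$ and $(\alpha,\beta)=(1,1/4)$, we have $\kappa^*=1/5$. For $(\alpha,\beta)=(1/4,1)$, the threshold rises to $7/30$ and is determined by $r_2'$.

## 6 Conclusion

The exponential family is not needed to identify a weighted average effect in grouped data. Smoothness can replace it for root-$M$ inference on the population effect, once groups exceed an explicit size. Two questions remain open. Our estimators use the constants in Assumption 3.4 and do not adapt to them. Also, for $\beta>\max\{\alpha,1\}$ and polynomially growing groups, we have the lower bound of Theorem 2(i), but our upper bound is only the one for smoothness $\max\{\alpha,1\}$.

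## Appendix A. Identification results

**Proof of Theorem 1.** Summing a geometric series gives
$$(p_0+p_1)\,\omega_R=p_1(1-u_0^{R-1})+p_0(1-u_1^{R-1})=\frac{p_0p_1}{\bar c}\sum_{k=2}^R\big(u_0^{k-2}+u_1^{k-2}\big).$$
This proves (i) and (3.1).

By (3.1), $\theta_n(l)$ is a known linear combination of integrals $\int f_1\cdots f_k\,d\nu$, with $k\le n$ and $f_i\in\{m_0,m_1,p_0,p_1\}$. Fix one of them and take $k$ distinct units of a group. Set $U_i=\mathbf 1\{W_i=w\}$ if $f_i=p_w$, and $U_i=Y_i\mathbf 1\{W_i=w\}$ if $f_i=m_w$. Assumption 3.2 gives $\mathbb E[U_i\mathbf 1\{X_i\in A\}\mid L_g]=\int_Af_i\,d\nu$.

Choose a refining sequence of countable partitions into sets of finite measure that generates the Borel $\sigma$-field. Let $E_j$ denote averaging over the sets $A$ of the $j$th partition, ignoring null sets. By conditional independence,
$$\mathbb E\Big[\sum_A\nu(A)^{1-k}\prod_{i=1}^kU_i\mathbf 1\{X_i\in A\}\Big]=\mathbb E\int\prod_{i=1}^kE_jf_i\,d\nu .$$
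The variable on the left is observable, and its mean absolute value is at most $\bar c^{\,k-1}$.

For each $l$, martingale convergence gives $E_jf_i\to f_i$ in $L^1(\nu)$. Since $|E_jf_i|\le\bar c$, the inner integral on the right converges to $\int\prod_i f_i\,d\nu$. It is bounded by $\bar c^{\,k-1}$, so its expectation converges too. Hence $\mathbb E[\theta_n(L_g)]$ is identified.

Replacing $Y_i$ by $W_i$ identifies $\mathbb E[\omega_n]>0$. Replacing it by $\mathbf 1\{W_i=w,Y_i\le y\}$ identifies the weighted distributions. This proves (ii).

For (iii), use $\tau-\tau^{(n)}=\mathbb E[(1-\omega_n)(Y_i(1)-Y_i(0)-\tau^{(n)})]$ and $0\le1-\omega_n\le\rho^{n-1}$. ∎

## Appendix B. Estimation and inference results

### B.1 Notation and tools

We condition on the label and usually suppress it. For a group-level estimator $\hat\tau_g$, define
$$\mathcal E=\sup_l\big|\mathbb E[\hat\tau_g\mid l]-\tau(l)\big|+M^{-1/2}\sup_l\mathrm{sd}(\hat\tau_g\mid l).$$
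Then $\hat\tau$ is within $\mathcal E$ of $M^{-1}\sum_g\tau(L_g)$ in $L^2$, and within $\mathcal E+2M^{-1/2}$ of $\tau$.

Let $\bar r=\max\{N^{-1/2},\sup_kr_k,\sup_kr_k'\}$. If $n\ge M^\kappa$ and $2s_k\ge1+1/\kappa$, then $n\ge N^{1/(2s_k)}$. Substituting this in the definitions gives
$$r_k,\ r_k'\le N^{-1/2}.\tag{B.1}$$
So only finitely many $k$ matter when $n\ge M^\kappa$.

**Selection rule.** Suppose the target is a sum of terms, up to an error of at most $B_0$. Suppose each term has absolute value at most a known $B$, and an unbiased estimator with standard deviation at most a known $V$. Let $\hat\tau_g$ be the sum of those estimators for which $V\le\sqrt M B$. The triangle inequality gives
$$\mathcal E\le B_0+\sum\min\{B,\,V/\sqrt M\}.\tag{B.2}$$

**Projections.** Let $\Pi_j$ be the $L^2$ projection onto functions that are polynomials of degree at most $\lceil\alpha\rceil-1$ on each dyadic cube of side $2^{-j}$. Let $\Delta_j=\Pi_j-\Pi_{j-1}$. The kernel of $\Pi_j$ vanishes unless its arguments share a cube, and is bounded by $C2^{jd}$. Together with Taylor's theorem, this gives
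$$\|\Pi_jf\|_\infty\le C\|f\|_\infty,\qquad\|f-\Pi_jf\|_\infty\le C2^{-js}\|f\|_s\quad(0\le s\le\lceil\alpha\rceil).\tag{B.3}$$

**Batches.** Split the group into disjoint batches of sizes $n_1,n_2,\dots$, and assign batch $i$ to a function $f_i\in\{m_w,p_w,u_w\}$. In these three cases, let $\hat F_i(\phi)$ be the batch average of
$$Y\mathbf 1\{W=w\}\phi(X),\qquad \mathbf 1\{W=w\}\phi(X),\qquad \int\phi-\bar c^{-1}\mathbf 1\{W=w\}\phi(X),$$
respectively. It is linear in $\phi$, has mean $\int f_i\phi$, and has variance at most $C\|\phi\|_{L^2}^2/n_i$. For $T\in\{\Pi_j,\Delta_j\}$, put $\widehat{Tf_i}(x)=\hat F_i(T(x,\cdot))$. Then
$$\mathbb E\,\widehat{Tf_i}(x)^2\le|Tf_i(x)|^2+C2^{jd}/n_i.\tag{B.4}$$

The *base level* $j_i$ is the largest $j$ with $2^{jd}\le c_1n_i$. Put $\rho_1=(1+\rho)/2<1$, and recall that $0\le u_w\le\rho$. By (B.3) and (B.4), we can fix $c_1$ small and then $n_0$ large so that
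$$\sup_x\mathbb E\,\widehat{\Pi_{j_i}u_w}(x)^2\le\rho_1^2\qquad\text{whenever }n_i\ge n_0.\tag{B.5}$$
In particular, $\|\Pi_{j_i}u_w\|_\infty\le\rho_1$.

**Lemma B1.** *Fix $t\le k$. Let each $T_i$ be some $\Pi_j$ or $\Delta_j$, except that $T_t$ may also be $I$ or $I-\Pi_j$. For $i\ne t$, suppose $\sup_x\mathbb E\,\widehat{T_if_i}(x)^2\le\sigma_i^2$, with $\sigma_i\ge\rho_1$. Put $G=\prod_{i\ne t}\widehat{T_if_i}$. Then $\hat F_t(T_tG)$ is unbiased for $\int\prod_iT_if_i$, and its variance is at most*
$$C\Big(\sum_{i\le k}n_i^{-1}\Big)\prod_{i\ne t}\sigma_i^2,$$
*where $C$ does not depend on $k$.*

*Proof.* Every $T_i$ is an orthogonal projection. Given the other batches, the estimator therefore has mean $\int(T_tf_t)G$ and variance at most $C\|G\|_{L^2}^2/n_t$. Independence of the batches gives unbiasedness and $\mathbb E\|G\|_{L^2}^2\le\prod_{i\ne t}\sigma_i^2$.

For each $i\ne t$, the conditional mean equals $\hat F_i(T_iG_i)$, where $G_i=(T_tf_t)\prod_{i'\ne i,t}\widehat{T_{i'}f_{i'}}$ does not use batch $i$. By the Efron–Stein inequality, its variance is at most $C\sum_{i\ne t}\mathbb E\|G_i\|_{L^2}^2/n_i$. The result follows from $\|T_tf_t\|_\infty\le C$ and $\sigma_i\ge\rho_1$. ∎

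### B.2 The case $\beta\le\alpha$

Given $R\ge2$, use $R$ batches of sizes
$$n_i=\lfloor n/(4i^2)\rfloor+n_*,\qquad n_*=\lfloor n/(2R)\rfloor,$$
and assume $n_*\ge n_0$. These sizes sum to at most $n$, and $n_i\ge n/(4i^2)$.

We have $|\theta_R(l)-\tau(l)|\le2\rho^{R-1}$. By (3.1), $\theta_R$ consists of four integrals $\pm\bar c^{-1}\int f_1\cdots f_k$ for each $2\le k\le R$. Here $f_1$ is an $m_w$, $f_2$ is a $p_w$, and the remaining factors are $u_w$'s. Since $\beta\le\alpha$, we have $\|m_w\|_\beta\le C$. Accordingly, set $a_1=b$ and $a_i=a$ for $i\ge2$.

Let $D_{i,0}=\Pi_{j_i}$, let $D_{i,\ell}=\Delta_{j_i+\ell}$ for $\ell\ge1$, and let $D_{i,\ge\lambda}=I-\sum_{\ell<\lambda}D_{i,\ell}$. Expand every factor, and group the terms by the first index $t$ at which the highest level occurs:
$$\int\prod_{i=1}^kf_i=\sum_{t=1}^k\ \sum_{(\ell_i)_{i\ne t}}\int(D_{t,\ge\lambda}f_t)\prod_{i\ne t}D_{i,\ell_i}f_i.\tag{B.6}$$
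Here $\ell^*=\max_{i\ne t}\ell_i$. We take $\lambda=\ell^*+1$ if $\ell_i=\ell^*$ for some $i<t$, and $\lambda=\ell^*$ otherwise.

For bookkeeping, set $\ell_t=\ell^*$. Each term is then indexed by a vector $\ell\in\{0,1,\dots\}^k$ whose maximum is attained at least twice. Each vector occurs at most $k$ times. By (B.3)–(B.5) and Lemma B1, we can take
$$B_\ell=C\rho_1^k\prod_{i:\ell_i>0}C(n_i2^{d\ell_i})^{-a_i},\qquad V_\ell=Ck^{3/2}\rho_1^k\,n^{-1/2}\,2^{-d\ell^*/2}\prod_{i:\ell_i>0}C2^{d\ell_i/2}.$$

Some index $i\ge2$ always has $\ell_i=\ell^*$. Hence $\sum_\ell B_\ell<\infty$, and the selection rule keeps finitely many terms. If $b>0$, (B.6) holds by absolute and uniform convergence. If $b=0$, apply it with $\Pi_jf_1$ in place of $f_1$ and let $j\to\infty$. Each term is $L^2$-continuous in $f_1$ and dominated by $CB_\ell$, so (B.6) holds in the limit.

**Lemma B2.** *The contributions to the sum in (B.2), over all $k\le R$, satisfy the following bounds.*

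*(a) Terms with $\ell=0$ contribute at most $CN^{-1/2}$.*

*(b) Terms with exactly $h\ge2$ positive entries contribute at most $C_hr_h$, provided $b>0$ or $h=2$.*

*(c) Fix $0\le\vartheta<2a/(2a+1)$ and take $n_0$ large enough. Terms with at least $h\ge0$ positive entries among $\ell_2,\dots,\ell_k$ contribute at most $C_hN^{-\vartheta/2}n_*^{-ha(1-\vartheta)}$.*

*Proof.* (a) Use $V_0$ and $\sum_kk^{5/2}\rho_1^k<\infty$.

(b) There are at most $k^h$ choices for the positions of the positive entries. At these positions put $z_i=\ell^*-\ell_i\ge0$, and let $|z|=\sum z_i$. The corresponding $a_i$ are each at most $a$, and they sum to at least $s_h$. Also $n_i\ge n/(4k^2)$. So, up to a factor $C_hk^{C_h}\rho_1^k$ that is summable in $k$, the minimum in (B.2) is at most
$$\min\Big\{(n2^{d\ell^*})^{-s_h}2^{da|z|},\ \ N^{-1/2}2^{d((h-1)\ell^*-|z|)/2}\Big\}.$$
The first entry decreases geometrically in $\ell^*$, and the second increases geometrically. The sum over $\ell^*$ is thus at most a constant times their value where they cross. That value is their geometric mean with weights proportional to $h-1$ and $2s_h$:
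$$r_h\,2^{-db|z|/(2s_h+h-1)}.$$
If $b>0$, this is summable over $z$. If $h=2$, only $z=0$ occurs.

(c) Use $\min\{B,V/\sqrt M\}\le B^{1-\vartheta}(V/\sqrt M)^\vartheta$. The index $i=1$ contributes a bounded factor, because $\ell_1\le\ell^*$. Given $\ell_2,\dots,\ell_k$, there are at most $\prod_{i\ge2}(1+\ell_i)$ values of $\ell_1$. Each positive entry with $i\ge2$ therefore contributes at most
$$\xi=Cn_*^{-a(1-\vartheta)}\sum_{\ell\ge1}(1+\ell)\,2^{d\ell(\vartheta/2-a(1-\vartheta))}\le C'n_*^{-a(1-\vartheta)}.$$
Since $\sum_{h'\ge h}\binom{k-1}{h'}\xi^{h'}\le(k\xi)^h(1+\xi)^k$, the total is at most
$$CN^{-\vartheta/2}\,\xi^h\sum_kk^{h+5/2}\{\rho_1(1+\xi)\}^k.$$
For $n_0$ large, $\rho_1(1+\xi)\le(1+\rho_1)/2<1$, so the series is bounded. ∎

**Proof of the upper bound in Theorem 2(ii).** We show that $\mathcal E\le C\bar r$. We may take $n$ large, since otherwise $M\le n^{1/\kappa}$ is bounded and $\hat\tau_g=0$ suffices. Choose $R\asymp\log N$ with $\rho^{R-1}\le N^{-1/2}$. Then $n_*\ge cn/\log n$.

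If $b>0$, apply (c) with $\vartheta=0$ and a fixed $h$ so large that $n_*^{-ha}\le CN^{-1/2}$. The remaining terms have at most $h$ positive entries and are covered by (a) and (b).

If $b=0$, apply (c) with $h=2$, and put $\vartheta_0=2a/(2a+1)$. Here $r_2=(Nn)^{-\vartheta_0/2}$. The ratio of the bound in (c) to $r_2$ is at most
$$CN^{(\vartheta_0-\vartheta)/2}\,n^{-\vartheta_0/2}(\log n)^C.$$
This is bounded for $\vartheta$ close to $\vartheta_0$, because $N\le n^{1+1/\kappa}$. The remaining terms have at most two positive entries and are covered by (a) and (b). ∎

### B.3 The case $\alpha<\beta\le1$

Now $m_w$ is only $\alpha$-smooth, so we need an expansion in which its rough part cancels. In this subsection, $\lesssim$ hides constants and powers of $\log N$.

**Proof of the upper bound in Theorem 2(iii).** We show that $\mathcal E\lesssim\bar r$, again for large $n$. The target $\tau(l)$ is a signed sum of four integrals $\int\tilde p\,\mu$, where $\tilde p=p_{w'}$ and $\mu=\mu_w$. Fix one, and write $p,m,u$ for $p_w,m_w,u_w$. Take $R$ as in the previous proof. Use $2R+1$ equal batches, with common base level $j_0$, so that $2^{j_0d}\asymp n/\log n$.

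*Step 1: telescoping.* Since $\alpha<1$, $\Pi_j$ averages over cubes. So $\Pi_jm/\Pi_jp$ is a local weighted average of $\mu$, and is within $C2^{-j\beta}$ of it. For $j'\le j$ define
$$Z_{j,j'}=\Delta_jm\cdot\Pi_{j'}p-\Pi_{j'}m\cdot\Delta_jp .$$
Then $Z_{j,j}=Z_{j,j-1}$, and this function has mean zero on each cube of level $j-1$. For a suitable $\bar\jmath=O(\log N)$, telescoping $\Pi_jm/\Pi_jp$ gives
$$\int\tilde p\mu=\int\frac{\Pi_{j_0}\tilde p\cdot\Pi_{j_0}m}{\Pi_{j_0}p}+\sum_{j=j_0+1}^{\bar\jmath}\int\frac{Z_{j,j}\,\Pi_j\tilde p}{\Pi_jp\cdot\Pi_{j-1}p}+O(N^{-1/2}).$$
Replace each reciprocal $1/\Pi p$ by $\bar c^{-1}\sum_{v=0}^{R-1}(\Pi u)^v$. The total error is $\lesssim N^{-1/2}$. By Lemma B1, the first integral then contributes $\lesssim N^{-1/2}$ to (B.2).

*Step 2: expanding the design factors.* In the $j$th summand, write each factor other than $Z_{j,j}$ as its $\Pi_{j_0}$ component plus its $\Delta$ components. Call the latter *high*.

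For any one factor, the sup norms of the high components sum to at most $C2^{-j_0\alpha}$. Also $|\Pi_{j_0}u|\le1$. Hence the terms with more than $h_0$ high factors have total size
$$\lesssim\sum_{h>h_0}(CR\,2^{-j_0\alpha})^h\lesssim N^{-1/2}$$
for a large fixed $h_0$. Discard them. The number of remaining terms is $\lesssim1$.

A term with no high factor at level $j$ vanishes, by the mean-zero property of $Z_{j,j}$. So consider a term with $k-1\ge1$ high factors. Put $J=2^{jd}$, and let $P\le J^{k-1}$ be the product of the numbers of cubes at the levels of these factors. The product of the factors other than $Z_{j,j}$ is then $O(P^{-a})$.

*Step 3: splitting $Z_{j,j}$.* The value $Z_{j,j'}(x)$ is unchanged if $m$ is replaced by $m-\mu(x)p$. For this function, the values of $\Pi_j$ and $\Delta_j$ at $x$ are $O(2^{-j\beta})$ at every level $j$. Therefore
$$|Z_{j,j'}|\le C\big(2^{-j\beta}+2^{-j'\beta-j\alpha}\big),$$
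$$|Z_{j,j'}-Z_{j,j'-1}|\le C\big(2^{-j\beta-j'\alpha}+2^{-j'\beta-j\alpha}\big)\le C2^{-j'\beta-j\alpha}.$$
The last inequality uses $\beta>\alpha$ and $j'\le j$.

Let $j^\circ=\max\{j_0,\lceil(1-\alpha/\beta)j\rceil\}$. Split $Z_{j,j}$ into the piece $Z_{j,j^\circ}$, with index $j'=j^\circ$, and the increments with indices $j^\circ<j'\le j$. Put $K=2^{j'd}$, so that $J^{1-a/b}\le K\le J$. By the two displays, a piece is $O(J^{-b})$ if $j'=j_0$, and $O(K^{-b}J^{-a})$ if $j'>j_0$.

Each resulting term is a difference of two products. Estimate both by Lemma B1, taking $t$ to be the $\Delta_j$ factor of the piece. Apply the selection rule to their difference.

*Step 4: the bound.* For $T,A,\gamma>0$,
$$\min\{T^{-\gamma},(T/A)^{1/2}\}\le A^{-\gamma/(2\gamma+1)}.\tag{B.7}$$
If $j'=j_0$, then $B\lesssim J^{-b}P^{-a}\le P^{-s_k/(k-1)}$ and $V^2/M\lesssim P/(Mn^k)$. By (B.7), the term contributes $\lesssim r_k$.

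If $j'>j_0$, then $B\lesssim K^{-b}J^{-a}P^{-a}$ and $V^2/M\lesssim KP/(Mn^{k+1})$. We claim that
$$K^{-b}J^{-a}P^{-a}\le(KP)^{-\gamma},\qquad\gamma=\min\Big\{\frac{s_{k+1}}{k},\ \frac{s_k}{k-a/b}\Big\}.$$
Both entries of the minimum exceed $a$, so it suffices to check $P=J^{k-1}$. After taking logarithms, the claim is linear in $\log K$, so it suffices to check the two endpoints. At $K=J$ it reads $s_{k+1}\ge\gamma k$. At $K=J^{1-a/b}$ it reads $s_k\ge\gamma(k-a/b)$. Both hold. By (B.7), the term contributes $\lesssim\max\{r_{k+1},r_k'\}$.

Summing over the $\lesssim1$ terms completes the proof. ∎

### B.4 Remaining upper bounds and inference

**Proof of Theorem 3.** By (B.1) and the proof of Corollary 1, $\sqrt M\,\bar r\to0$. In the second case $\sqrt M\,\bar r\le n^{-c}$, which absorbs powers of $\log N\asymp\log n$. So $\sqrt M\,\mathcal E\to0$ in both cases. Hence
$$\sqrt M(\hat\tau-\tau)=M^{-1/2}\sum_g(\tau(L_g)-\tau)+o_p(1),$$
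and the central limit theorem applies. Moreover, $\mathbb E(\hat\tau_g-\tau(L_g))^2\le M\mathcal E^2\to0$. So the sample standard deviations of the $\hat\tau_g$ and of the $\tau(L_g)$ differ by $o_p(1)$. The latter converges to $\mathbb V^{1/2}$. ∎

**Proof of the upper bound in Theorem 4.** Apply Section B.2 to the target $\theta_n(l)$, with $R=n$, $n_i=1$ and $j_i=0$. Constants may now depend on $n$, and the sum over $k$ is finite. So (B.5) is not needed, and Lemma B2(a) and (b) hold with the same proof.

Since $s_h/(h-1)$ is nonincreasing in $h$, this estimates $\mathbb E[\theta_n(L_g)]$ at the rate $M^{-s_n/(2s_n+n-1)}$. Replacing $Y_i$ by $W_i$ estimates $\mathbb E[\omega_n]\ge1-\rho$ at the same rate. Truncate the second estimate below at $1-\rho$ and take the ratio. ∎

**Proof of the upper bound in Theorem 5.** It suffices to treat $\beta=0$ and $n\ge4n_0$. Take $R=\lfloor n/(2n_0)\rfloor$, and apply Lemma B2(c) with $h=0$ and $\vartheta=2\gamma$. This gives $\mathcal E\le2\rho^{R-1}+CN^{-\gamma}$. ∎

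## Appendix C. Lower bounds

Write $\mathrm{Hel}^2=\int(\sqrt{dP_+}-\sqrt{dP_-})^2$ for two laws $P_\pm$ of the data. We use Le Cam's two-point bound: if the two estimands are $\pm D$ and $\mathrm{Hel}^2\le1/4$, then every estimator has root mean squared error at least $|D|/2$ under one of the laws.

Let $K\le J$ be powers of $2^d$. Divide $[0,1]^d$ into $K$ equal cubes, called *blocks*, and into $J$ equal cubes, called *cells*. Fix $q\ge1$. A group's label is drawn as follows. Each block receives an independent uniform sign $\zeta$. Given these, each cell independently receives signs $\sigma_1,\dots,\sigma_q$, uniform subject to their product being the $\zeta$ of its block. Using the signs at $x$, put
$$v(x)=\delta\,\Psi(x)\,(\sigma_1+\dots+\sigma_q).$$

Given the label, let $(W,X,Y)$ have density
$$1+\chi(w)\,v(x)\pm\epsilon\,\zeta\,\Phi(x)\,wy\tag{C.1}$$
relative to the uniform law on $\{0,1\}\times[0,1]^d\times\{-1,1\}$. Here $\chi,\Phi,\Psi$ are fixed functions bounded by one in absolute value, and $\epsilon+q\delta\le1/2$. Potential outcomes are drawn independently of $W$ given $X$ and the label.

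**Lemma C1.** *Suppose every cell has probability $1/J$ under every label. If $q\ge n$, the two laws of the data coincide. If $K\ge n$, then*
$$\mathrm{Hel}^2\le C_q\,Mn^{q+1}K^{-1}J^{1-q}\,\epsilon^2\delta^{2q}.$$

*Proof.* Condition on the cell to which each unit belongs. These memberships are independent of the labels and have the same law under both populations. Given them, different blocks and different groups are independent.

In a block with $n'$ units, the conditional likelihood $\Lambda_\pm$ is the expectation over the signs of a product of $n'$ factors (C.1). In particular, $\Lambda_\pm\ge2^{-n'}$. Expand the product into $3^{n'}$ terms. A term contributes to $\Lambda_+-\Lambda_-$ only if it has an odd number of $\epsilon$ factors. Its expectation is then a multiple of $\mathbb E[\zeta\prod_{i\in I}v(X_i)]$, where $I$ is the set of units that supply a $v$ factor.

Any collection of signs with at most $q-1$ from each cell is independent of $\zeta$. So this expectation vanishes unless $q$ members of $I$ share a cell. Hence
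$$|\Lambda_+-\Lambda_-|\le2\cdot3^{n'}\epsilon\,(q\delta)^q\,\mathbf 1_\Omega,$$
where $\Omega$ is the event that the block contains $q+1$ distinct units, $q$ of which share a cell. If $q\ge n$, then $\Omega$ is empty.

The conditional squared Hellinger distance for the block is at most $C_q18^{n'}\epsilon^2\delta^{2q}\mathbf 1_\Omega$. A union bound over the choice of the $q+1$ units gives
$$\mathbb E[18^{n'}\mathbf 1_\Omega]\le n^{q+1}K^{-2}J^{1-q}\,18^{q+1}(1+17/K)^n.$$
The last factor is bounded when $K\ge n$. Squared Hellinger distance is subadditive over products, so summing over the $MK$ blocks proves the claim. ∎

**Proof of the lower bounds in Theorem 2.** For the term $M^{-1/2}$, use two group types with $p_w=1/2$, $\mu_0=0$ and $\mu_1\in\{-1/2,1/2\}$. Give the first type probability $1/2\pm c/\sqrt M$. For small $c$, the two-point bound applies even if types are observed.

For the other terms, fix a smooth $\phi$ with compact support in $(0,1)^d$, such that $0\le\phi\le1$ and $\phi=1$ on a set of measure at least $3/4$. Let $\Phi$ be a rescaled copy of $\phi$ on each block, and $\Psi$ a rescaled copy on each cell. Take $\chi(w)=2w-1$. Then (C.1) corresponds to
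$$p_1=\frac{1+v}2,\qquad p_0=\frac{1-v}2,\qquad\mu_0=0,\qquad\mu_1=\pm\frac{\epsilon\zeta\Phi}{1+v}.$$
The covariates are uniform in every group. Set $\epsilon=c_0K^{-b}$ and $\delta=c_0J^{-a}$, and require
$$K^{-b}J^{-a}\le CJ^{-b}.\tag{C.2}$$

We first check Assumption 3.4. Derivatives of order $j\ge0$ of $v$, of $\epsilon\zeta\Phi$, and of $\epsilon\zeta\Phi v/(1+v)$ are $O(\delta J^{j/d})$, $O(\epsilon K^{j/d})$ and $O(\epsilon\delta J^{j/d})$, respectively. Interpolating between consecutive orders gives
$$\|v\|_\alpha\le C_qc_0,\qquad\|\mu_1\|_\beta\le C_q(\epsilon K^b+\epsilon\delta J^b)\le C_q'c_0.$$
So both populations satisfy Assumptions 3.1–3.4 when $c_0$ is small.

We next compute $\tau$. Within one cell, the signs are marginally independent and uniform, and $\zeta=\prod_i\sigma_i$. Using $1/(1+v)=\int_0^\infty\exp\{-t(1+v)\}\,dt$, we get
$$\mathbb E\,\frac{\zeta}{1+v}=(-1)^q\int_0^\infty\exp(-t)\,\sinh^q(t\delta\Psi)\,dt .$$
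The two values of $\tau$ are therefore opposite. Since $\sinh y\ge y$ for $y\ge0$,
$$|\tau|\ge q!\,\epsilon\,\delta^q\int\Phi\Psi^q\ge\tfrac12\,q!\,\epsilon\,\delta^q.\tag{C.3}$$

It remains to choose the parameters. Below, $J$ and $K$ are rounded up to powers of $2^d$, which affects only constants.

- *The term $r_k$.* Take $q=k-1$ and $K=J$, with $J^{2s_k+k-1}=Mn^k$, so that $r_k=J^{-s_k}$. If $J<n$, then $r_k<N^{-1/2}$ and there is nothing to prove.
- *The term $r_k'$, for $\beta>\alpha$.* Take $q=k$ and $K=J^{1-a/b}$, with $J^{2s_k+k-1}K=Mn^{k+1}$, so that $r_k'=J^{-s_k}$. If $K<n$, then $r_k'<r_k$ and the previous case applies.

In all remaining cases $K\ge n$, (C.2) holds, and $\epsilon\delta^q\asymp c_0^{q+1}J^{-s_k}$. Lemma C1 gives $\mathrm{Hel}^2\le C_qc_0^{2q+2}\le1/4$ for small $c_0$. With (C.3), this proves (i). By (B.1), only finitely many $k$ matter when $n\ge M^\kappa$, so the lower bounds in (ii) and (iii) follow. ∎

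**Proof of the lower bound in Theorem 4.** Take $q=n-1$ and $K=J\asymp M^{1/(2s_n+n-1)}$ with $J\ge n$. Keep $\epsilon$ and $\delta$ as above. On each cell, let $\Psi$ be a rescaled copy of a nonzero smooth $\psi$ with compact support in $(0,1)^d$, $|\psi|\le1$ and $\int\psi=0$. Let $\Phi=\Psi^{n-1}$ and $\chi(w)=1-w$. Then
$$p_1=\tfrac12,\qquad p_0=\tfrac12(1+v),\qquad\mu_0=0,\qquad\mu_1=\pm\epsilon\zeta\Phi .$$
Every cell has probability $1/J$. For small $c_0$, the assumptions hold as before and Lemma C1 gives $\mathrm{Hel}^2\le1/4$.

By (3.1), $\theta_n=\pm\epsilon\int\zeta\Phi\,Q(v)$ for a fixed polynomial $Q$ of degree exactly $n-1$. Now $\mathbb E[\zeta v^j]=0$ for $j<n-1$, and $\mathbb E[\zeta v^{n-1}]=(n-1)!\,(\delta\Psi)^{n-1}$. So the two numerators of $\tau^{(n)}$ are opposite, with absolute value
$$c\,\epsilon\delta^{n-1}\int\psi^{2n-2}\asymp J^{-s_n}.$$
The two denominators are equal and lie in $(0,1]$. The two-point bound completes the proof. ∎

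**Proof of the lower bounds in Theorem 5.** Use the construction for Theorem 2 with $K=J=1$, $\Phi=\Psi=1$, $q=n$, $\epsilon=c_0$ and $\delta=c_0/n$. All functions are constant in $x$, and $|v|\le c_0$. So the assumptions hold for a $c_0$ that does not depend on $n$, and (1.1) holds with $S(w,x)=w$.

By Lemma C1, the two laws of the data coincide. By (C.3), $|\tau|\ge\tfrac12c_0\,n!\,(c_0/n)^n\ge\exp(-Cn)$. This gives the first lower bound.

Finally, if $n=M^{o(1)}$, Theorem 2(i) gives $\mathcal R(M,n)\ge M^{-s_k/(2s_k+k-1)-o(1)}$ for every fixed $k$. As $k\to\infty$, $s_k/(2s_k+k-1)\to\alpha/(2\alpha+d)$. When $n/\log M\to\infty$, this matches the upper bound as $\gamma\uparrow\alpha/(2\alpha+d)$. ∎
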